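# Can Asynchronous Federated Learning Be Reproducible?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous federated learning saves wall-clock time by letting client speeds decide which updates enter the model, so two runs with the same data and seed may disagree. We ask how much of the saving survives if they must agree. We consider $L$-smooth nonconvex objectives with initial gap $\Delta$, and bounded-variance stochastic gradients on data that stay with their clients. We assume that the noise exceeds the target accuracy, that training needs at least polylogarithmically many steps, and that the dimension is polynomially large in the number of gradient computations.**

In this setting, synchronous minibatch SGD with a workload fixed in advance is minimax optimal among all reproducible algorithms, up to a polylogarithmic factor and an arbitrarily small change in success probability. This holds for every distribution of independent client speeds, and for every joint distribution if the number of clients is at most the batch size. It remains true if the two models need only lie within distance $c\sqrt{\Delta/L}$, a tolerance that does not shrink with the target accuracy. Our hard instance uses noise that is discontinuous in the model. For plain Gaussian data, we also determine up to constants when a single round can drop stragglers and remain reproducible.

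## I. INTRODUCTION

In federated learning (FL) [1], a server trains a model on data held by clients of widely varying speed. Asynchronous mechanisms [2], [3] avoid waiting for the slow clients. Su and Li [4] mapped the design space between synchronous and asynchronous aggregation, and set two standards for comparing designs: *wall-clock time* and *reproducibility*. These standards conflicted in their experiments. To make runs repeatable, they replaced measured training times with preset constants. With measured times, close comparisons could change from run to run.

A deployed server cannot preset the speeds of its clients. One may still hope for an aggregation rule that finishes early and returns about the same model whichever clients happen to be slow. We show that, in the worst case and in high dimension, this hope fails.

Finding a point with gradient norm $\varepsilon$ under noise $\sigma$ takes about $D=L\Delta/\varepsilon^2$ steps with batches of size $B=\lceil\sigma^2/\varepsilon^2\rceil$. Suppose that client $i$ needs $\tau_i$ seconds per gradient and contributes $b_i$ gradients to each batch. Training then takes about $D\max_i b_i\tau_i$ seconds. The best asynchronous algorithms achieve this with $b$ chosen *after* the speeds are known [5]. We prove that reproducible algorithms do no better than choosing $b$ *before*.

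We make three contributions.

*First,* we determine the minimax wall-clock time of reproducible training, over all algorithms, up to logarithmic factors (Theorem 1). The result requires $\sigma\ge\varepsilon$, a polylogarithmic lower bound on $D$, a dimension polynomial in the gradient budget, and either independent speeds or $n\le B$ clients. For exact agreement and $n\le B$, the bounds match up to a constant. For Pareto training times of index $\alpha$, the price of reproducibility is $\min(n,B)^{\min(1,1/\alpha)}$, up to the same logarithms.

*Second,* under the same conditions, approximate agreement is almost as expensive as exact agreement. Allowing the two models to differ by $c\sqrt{\Delta/L}$ saves at most a polylogarithmic factor.

*Finally,* we examine the role of the dimension. For one round with Gaussian data, we find the threshold up to constants (Proposition 1). For nonconvex training, we show that some condition on the dimension is necessary (Proposition 2).

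Section II reviews related work, and Section III introduces the model. Section IV builds the hard instance, Section V derives the wall-clock bounds, and Section VI concludes.

## II. PRELIMINARIES AND RELATED WORK

**Asynchronous designs.** FedAsync [2] applies each update on arrival, and FedBuff [3] buffers several updates. PORT [4] adds a staleness bound, adaptive weights, and urgent notifications to slow clients. In all three, the order of arrival affects the result.

**Optimal wall-clock time.** Tyurin and Richtárik [5] determined the optimal time for fixed client speeds and attained it with Rennala SGD. Ringmaster ASGD [6] also attains it. Begunov and Tyurin [7] showed that synchronous SGD on the *fastest* clients is optimal up to a logarithm. Their method selects clients by speed, so its output also depends on the speeds.

**Reproducibility.** Ahn *et al.* [8] bounded the distance between two runs of convex optimization with inexact oracles, and mentioned nonconvex problems as an extension. Impagliazzo *et al.* [9] asked for identical outputs from a shared seed and *independent* samples. Hopkins *et al.* [10] determined how the cost of this requirement grows with the dimension in mean estimation. Our two runs share both the seed and the data, and differ only in timing. Frameworks such as PLATO [4] and BlazeFL [11] make FL *simulations* repeatable.

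**Techniques that we borrow.** Our chain adapts that of Carmon *et al.* [12], and placing most of the noise at its frontier follows Arjevani *et al.* [13]. Detecting a sample through its correlation with the output is the fingerprinting idea from privacy [14]. We also use Gaussian conditioning as in [15], and Fourier features [16] over a sample space with limited independence [17].

**Open challenges.** To our knowledge, the lower bounds in this literature do not say what it costs in wall-clock time to keep a federated model insensitive to client speeds. An answer must cover every aggregation rule, including nonlinear rounding, and must constrain only the final model.

## III. THE MODEL AND MOTIVATING OBSERVATIONS

**Assumption 1** (Objective)**.** *The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Local data)**.** *Client $i\le n$ holds minibatches $\xi_{i,1},\xi_{i,2},\dots$, which are i.i.d. across both indices. For every $x$, the stochastic gradient $g(x,\xi)$ has mean $\nabla f(x)$, and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.*

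**Assumption 3** (Client speeds)**.** *A job $(i,j,x)$ returns $g(x,\xi_{i,j})$ after $\tau_i>0$ seconds. A client runs one job at a time. The vector $\tau$ is drawn once per run from a known distribution, independently of the data and the seed.*

We call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. Throughout, $\sigma\ge\varepsilon$, $D=L\Delta/\varepsilon^2$ and $B=\lceil\sigma^2/\varepsilon^2\rceil$.

**Design space.** An algorithm is any measurable rule that dispatches jobs, cancels them, and outputs a model. It may use a random seed, the clock, the results received, and even $\tau$ itself. Communication is free, so local epochs can be emulated one job at a time. The model therefore covers all buffer sizes, staleness bounds, aggregation weights and push-pull mechanisms. An algorithm has *budget* $N$ if it dispatches at most $N$ jobs in any run.

**Definition 1** (Reproducibility)**.** *Run an algorithm twice with the same seed and data, and with independent speed vectors $\tau$ and $\tau'$. It is $(T,\delta,p)$-reproducible if, on every instance, the following holds with probability at least $p$: both outputs are $\varepsilon$-stationary, they are within distance $\delta$ of each other, and the second run stops by time $T$.*

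**The duration of a synchronous round.** An *allocation* is a vector $b$ of nonnegative integers with $\sum_i b_i\ge B$. Put $\operatorname{cost}(b,\tau)=\max_i b_i\tau_i$, and define

$$H(p)=\min\{h:\ \Pr[\operatorname{cost}(b,\tau)\le h]\ge p\text{ for some allocation }b\}.$$

Then every allocation satisfies

$$\Pr[\operatorname{cost}(b,\tau)<H(p)]\le p. \tag{1}$$

In this notation, the optimal time without reproducibility is of order $D\min_b\operatorname{cost}(b,\tau)$ [5].

**A single round.** The conflict between speed and agreement already appears for the simplest losses. Let client $i$ hold $z_i=\theta+\sigma\xi_i$, where $\xi_i\sim\mathcal N(0,I/d)$, with loss $\frac12\|x-z_i\|^2$. In each of two runs, each client misses the deadline independently with probability $q\le1/2$. The server sees the remaining samples. It *succeeds* if the two outputs are equal and within $\varepsilon$ of $\theta$.

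**Proposition 1.** *There are universal constants $c,C>0$ with the following properties.*

*(a) If $n\ge CB$ and $qB\le c(1+n/d)$, some estimator succeeds with probability at least $0.9$ for every $\theta$.*

*(b) If $d\ge C$ and $qB\ge C(1+n/d)$, no estimator succeeds with probability at least $1/2$ for every $\theta$.*

*Proof.* Let $V,V'$ be the two sets of reporting clients.

(a) If $qB\le2c$, average the first $100B$ clients. They all report in both runs with probability at least $1-400c$, and their average is accurate with probability at least $0.99$.

Otherwise $qB\le2cn/d$. Let $\bar z,\bar z'$ be the means of the reported samples. Given $V$ and $V'$, the mean square of $\bar z-\bar z'$ is $\sigma^2|V\triangle V'|/(|V||V'|)$. Hence, with probability $0.98$, we have $\|\bar z-\theta\|\le\varepsilon/2$ and $\|\bar z-\bar z'\|=O(\sigma\sqrt{q/n})$. Output a sample from $\mathcal N(\bar z,\varepsilon^2I/(400d))$. A shared seed can couple any family of densities so that any two samples differ with probability at most twice their total variation distance [18]. Here that distance is $O(\sqrt{qBd/n})=O(\sqrt c)$, and the added noise has norm at most $\varepsilon/2$ with probability $0.99$.

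(b) Take $\sigma=1$ and $\theta\sim\mathcal N(0,16\varepsilon^2I/d)$. Let $u,u'$ be the normalized outputs. For large $d$, we have $\|\theta\|\ge3\varepsilon$ with probability $0.99$, and success then implies $\langle u,\theta\rangle\ge\varepsilon$.

Put $k=|V|+(4\varepsilon)^{-2}$. Given the first run's view, $\theta\sim\mathcal N(\bar\theta,I/(kd))$ with $\bar\theta=\sum_Vz_i/k$. Thus

$$Z:=\sum_{i\in V}\langle u,\xi_i\rangle=\frac{\langle u,\theta\rangle}{16\varepsilon^2}-k\langle u,\theta-\bar\theta\rangle,$$

where the last term is centered with variance at most $k/d$.

Given the data, $\theta$ and the first run, $\sum_{V\setminus V'}\langle u,\xi_i\rangle$ has mean $qZ$ and variance at most $q\|\Xi\|_{\rm op}^2$, where $\Xi=[\xi_1,\dots,\xi_n]$. Also $\mathbb E\|\Xi\|_{\rm op}\le1+\sqrt{n/d}$ [19]. In contrast, $\sum_{V\setminus V'}\langle u',\xi_i\rangle$ has mean square at most $qn/d$, because the second run never sees these samples.

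On success, the last two sums are equal. If success has probability at least $1/2$, Markov's and Chebyshev's inequalities give

$$q\Big(\frac1{16\varepsilon}-10\sqrt{\frac{n+(4\varepsilon)^{-2}}{d}}\Big)=O\big(\sqrt{q(1+n/d)}\big).$$

For large $d$, this implies $qB=O(1+n/d)$. □

When $d\ge n$, the server must therefore wait until a given client is missing with probability $O(1/B)$. We now construct a problem that imposes such a wait at every stage of training.

## IV. THE HARD INSTANCE: DESIGN AND ANALYSIS

In this section, $c$ and $C$ are positive universal constants that may change from line to line. Fix $\eta\in(0,1/2)$ and put $\eta_0=\eta/10$. Let $S$ be a smooth function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $S'>0$ on $(0,1)$.

### A. A Chain of Hidden Directions

The model has $K$ blocks $x^1,\dots,x^K\in\mathbb R^m$. Draw independent vectors $v_k\sim\mathcal N(0,I/m)$, and call $v$ *good* if $0.9\le\|v_k\|^2\le1.1$ for all $k$. Define

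$$y_k(z)=\langle v_k,z\rangle-\tfrac12\|z\|^2=\tfrac12\big(\|v_k\|^2-\|z-v_k\|^2\big).$$

For good $v$,

$$y_k(z)\ge0.1\ \Longrightarrow\ \|z\|\le2.1\ \text{ and }\ \langle v_k,z\rangle\ge0.1. \tag{2}$$

Let $\Psi(y)=S(10y-2)$. Let $\Phi(y)$ be a multiple of $S((y+10)/11)$ with $\Phi'\ge1$ on $[-9,0.35]$. Writing $y_k=y_k(x^k)$ and $\Psi(y_0)=1$, set

$$F_0(x)=-\sum_{k=1}^K\Psi(y_{k-1})\Phi(y_k)+\sum_{k=1}^K(\|x^k\|-2)_+^2 .$$

Its gradient in block $k$ is

$$a_k(x^k-v_k)+2(\|x^k\|-2)_+\frac{x^k}{\|x^k\|},\qquad a_k=\Psi(y_{k-1})\Phi'(y_k)+\Psi'(y_k)\Phi(y_{k+1}), \tag{3}$$

with $\Phi(y_{K+1})=0$. We have $0\le a_k\le C$. For $k\ge2$, $a_k=0$ if $y_{k-1},y_k\le0.2$.

For good $v$, both $\Psi\circ y_k$ and $\Phi\circ y_k$ vanish outside the ball of radius $6$. Each block appears in at most two products, so $F_0$ is $C$-smooth. Also $F_0(0)-\inf F_0\le CK$.

### B. Amplifying Small Disagreements

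We attach to each block a gadget with $J$ stages, each of which doubles distances. For exact agreement the gadget is unnecessary. We denote that variant by $J=0$, and there we set $F=F_0$ and $\pi_k=x^k$.

**The embedding.** There is a multiset $W\subset\{\pm1\}^m$ of size $O(m^3)$ whose uniform distribution has 6-wise independent, unbiased coordinates [17]. Let

$$\varphi(z)=|W|^{-1/2}\big(\cos\langle\omega,z\rangle,\ \sin\langle\omega,z\rangle\big)_{\omega\in W}.$$

For unit $e$, the second, fourth and sixth moments of $\langle\omega,e\rangle$ are $1$, at most $3$, and at most $15$. Thus $\|\varphi\|=1$, the derivative $D\varphi$ is an isometry, and the second and third derivatives are bounded by $\sqrt3$ and $\sqrt{15}$. In particular,

$$\|\varphi(z)-\varphi(z')\|\ge\tfrac12\|z-z'\|\quad\text{if }\|z-z'\|\le\tfrac12. \tag{4}$$

For $t\in\mathbb R$, define

$$\Gamma(t,z)=\big(z,\ S(t)\varphi(2z),\ S(t-1)\varphi(4z),\ \dots,\ S(t-J+1)\varphi(2^Jz)\big),$$

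and let $\lambda(t)=2^{\sum_{j=1}^JS(t-j+1)}$. Note that $|\lambda'|,|\lambda''|\le C\lambda$. We write points in the target space of $\Gamma$ as $X=(x,Y)$, with $x\in\mathbb R^m$.

**Lemma 1** (Decoding)**.** *There is a universal $r\in(0,10^{-3}]$ with the following property. On $U=\{(t,X):\operatorname{dist}(X,\Gamma(t,\mathbb R^m))<r\}$, the nearest point $\Gamma(t,\pi(t,X))$ is unique, $\pi$ is smooth, and:*

*(a) The first two derivatives of $\pi$ are bounded by $C/\lambda(t)$, and those of $X-\Gamma(t,\pi)$ by $C$.*

*(b) For every $e$, the vector $(D_X\pi)^\top e$ is orthogonal to $X-\Gamma(t,\pi)$ and has norm at least $c\|e\|/\lambda(t)$.*

*(c) If $(t,X),(t',X')\in U$, $t,t'\ge J$ and $\|X-X'\|\le r$, then $\|\pi(t,X)-\pi(t',X')\|\le2^{-J}$.*

*Proof.* Let $j=\min(J,\max(0,\lfloor t\rfloor))$, so that $2^j\le\lambda(t)\le2^{j+1}$. For $\varrho\le1/8$,

$$\|\Gamma(t,z)-\Gamma(t,z')\|\le\varrho\ \Longrightarrow\ 2^j\|z-z'\|\le2\varrho. \tag{5}$$

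Indeed, the first component gives $\|z-z'\|\le\varrho$. If $2^{i-1}\|z-z'\|\le2\varrho$ and $i\le j$, then (4) applied to $\varphi(2^i\cdot)$ gives $2^i\|z-z'\|\le2\varrho$.

A nearest point $z_0$ exists because the first component is coercive. Use the coordinates $z=z_0+2^{-j}\zeta$. Near $t$, the components beyond stage $j+2$ vanish. Summing a geometric series shows that the derivatives of $\Gamma$ in $(t,\zeta)$ of orders one to three are bounded by $C$. Stage $j$, or the first component if $j=0$, gives $\|\partial_\zeta\Gamma\,e\|\ge\|e\|$.

By (5), every nearest point has $\|\zeta\|\le4r$. On this ball $\|X-\Gamma\|\le Cr$. For small $r$, the Hessian $\mathcal H$ of $\frac12\|X-\Gamma\|^2$ in $\zeta$ therefore lies between $I/2$ and $CI$. This proves uniqueness.

The implicit function theorem for $\partial_\zeta\Gamma^\top(\Gamma-X)=0$ bounds the first two derivatives of $\zeta(t,X)$ by $C$, which gives (a). It also gives $(D_X\pi)^\top=2^{-j}\partial_\zeta\Gamma\,\mathcal H^{-1}$, and hence (b). For (c), apply (5) with $\varrho=3r$. □

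**A smooth test of validity.** Fix a block, drop its index, and assume that $v$ is good. On $U$, put

$$Q=\lambda(t)\big(0.35-y(\pi)\big),\qquad P=\|X-\Gamma(t,\pi)\|^2+Q_+^3,\qquad \chi=S(4P/r^2-1).$$

Set $\chi=1$ outside $U$. This function has three properties.

- **(P1)** If $\chi<1$, then $y(\pi)\ge0.34$, $y(x)\ge0.3$ and $\|x\|<2$.
- **(P2)** $\chi$ is $C^2$, and its first two derivatives are bounded by $C$.
- **(P3)** $|\partial_t\chi|\le C\|\nabla_X\chi\|$ everywhere, and $\|\nabla_X\chi\|\ge c$ where $\frac14\le\chi\le\frac34$.

For (P1), $P<r^2/2$ gives $Q\le0.01$ and $\|x-\pi\|<r$. The bounds follow because $\lambda\ge1$ and $\|\pi-v\|^2=\|v\|^2-2y(\pi)\le0.42$.

For (P2), $\chi$ varies only where $r^2/4\le P\le r^2/2$. If $Q>0$ there, then $Q\le0.01$ and $0.2\le\|\nabla y(\pi)\|^2\le0.42$. Lemma 1(a) then bounds two derivatives of $Q$, and hence of $P$.

For (P3), the two terms of $\nabla_XP=2(X-\Gamma)+3Q_+^2\nabla_XQ$ are orthogonal by Lemma 1(b). The same lemma gives $\|\nabla_XQ\|\ge c$ when $Q>0$. So $\|\nabla_XP\|\ge c$ and $|\partial_tP|\le C$ wherever $\chi$ varies.

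**The full objective.** Let $\rho(t)=\int_{-\infty}^tS(a+2)S(J+2-a)\,da$. Then $0\le\rho\le J+4$, $\rho'=1$ on $[-1,J+1]$, and $\rho(0)\ge1$. Give block $k$ the variables $(t_k,X^k)$, with $X^k=(x^k,Y^k)$. For a large universal constant $M$, define

$$F=F_0(x)+\sum_{k=1}^K\Big[M\rho(t_k)(2\chi_k-1)+(-t_k)_+^2+(t_k-J)_+^2+\sqrt{1+\|Y^k\|^2}\Big].$$

This objective pushes $t_k$ up when the block decodes to a valid point, and down otherwise. In both variants, $F$ is $C(J+1)$-smooth and $F(0)-\inf F\le C(J+1)K$.

**Lemma 2** (Stationary points)**.** *Let $v$ be good and $\|\nabla F\|\le c_0:=r/4$. Then, for every $k$, the point $\pi_k$ is defined, and $y_k(x^k)\ge0.3$ and $y_k(\pi_k)\ge0.3$. If $J\ge1$, then also $t_k>J$.*

*Proof.* We use induction on $k$, so that $\Psi(y_{k-1})=1$, and drop the index.

Suppose first that $J=0$ or $t\le0$. In the latter case, $\chi=S(4P/r^2-1)$ with $P=\|Y\|^2+(0.35-y(x))_+^3$. The $x$-gradient therefore has the form (3) with a coefficient $a\ge\Phi'(y)$. Its two terms have a nonnegative inner product.

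If $\|x\|>3$, this gradient has norm at least $2$. If $\|x\|\le3$ and $y(x)<0.35$, then $a\ge1$ and $\|x-v\|^2>0.2$, so its norm exceeds $0.4$. Hence $y(x)\ge0.35$, which settles the case $J=0$.

For $J\ge1$ and $t\le0$, the $Y$-gradient has norm at least $\|Y\|/\sqrt{1+\|Y\|^2}$, so $\|Y\|\le r/2$. Then $\chi=0$, and $\partial_tF=-M\rho'(t)-2|t|\le-2$. This is a contradiction.

So $t>0$. If $\nabla_X\chi\ne0$, then (P1) shows that the other terms of $\nabla_XF$ are bounded by $C$. Thus $M\rho\|\nabla_X\chi\|\le C$ in all cases, with $C$ independent of $M$. For large $M$, (P3) gives $\chi\notin[\frac14,\frac34]$ and $M\rho|\partial_t\chi|\le C$.

If $t\le J$, it follows that $|\partial_tF|\ge M/2-C>1$. Hence $t>J$, where $\partial_t\chi=0$. If $\chi>\frac34$ there, then $\partial_tF\ge M\rho'/2+2(t-J)\ge2$. So $\chi<\frac14$, and (P1) completes the induction. □

### C. The Local Data

The chain rule gives

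$$\nabla F=e+\sum_kE_kv_k, \tag{6}$$

where the vector $e$ and the linear maps $E_k$ depend on $v$ only through the scalars $\langle v_l,x^l\rangle$ and $\langle v_l,\pi_l\rangle$. The map $E_k$ consists of the coefficient $-a_k$ from (3) and a scalar multiple of $\lambda(D\pi_k)^\top$ that vanishes unless $\chi_k<1$.

For good $v$, it follows that $\|E_k\|\le C(J+1)$, and that $\|E_k\|\le C$ if $y_k\le0.2$. Moreover, $E_k=0$ if $k\ge2$ and $y_{k-1},y_k\le0.2$.

Partition the $x$-coordinates into cubes of diameter $0.01$. A job on minibatch $(i,j)$ whose query lies in the cube with center $\bar x$ has *key* $s=(i,j,\bar x)$. The *level* of this key is

$$\operatorname{lev}(s)=\max\{k:\ y_k(\bar x^k)\ge0.1\},$$

or $0$ if there is no such $k$. For good $v$, $y_k(x^k)>0.2$ implies $y_k(\bar x^k)\ge0.1$. So $E_k=0$ for $k>\operatorname{lev}(s)+1$, and $\|E_k\|\le C$ for $k=\operatorname{lev}(s)+1$.

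A minibatch is a countable family of independent vectors $w_{s,k}\sim\mathcal N(0,I/m)$, one for each cube and block. For every $v$, the job returns

$$e+\sum_{k\le\operatorname{lev}(s)+1}E_k\,(v_k+\beta_{s,k}w_{s,k}),\qquad
\beta_{s,k}=\begin{cases}\beta,&k=\operatorname{lev}(s)+1,\\ \beta_0,&k\le\operatorname{lev}(s).\end{cases}$$

For good $v$, this is unbiased, with variance at most $C\beta^2+CK(J+1)^2\beta_0^2$.

**Parameters.** For small universal constants $c_1,c_2$, set

$$\beta=c_1\sqrt B,\quad \beta_0=\frac{c_1}D,\quad \gamma=\frac{\beta_0}{200N},\quad K=\Big\lfloor\frac{c_2D}{(J+1)^2}\Big\rfloor,\quad m=\Big\lceil\frac{CKN^2}{\eta_0\gamma^2}\Big\rceil .$$

Take $J=0$ or $J=\lceil\log_2(4/\gamma)\rceil$, and assume that $K\ge2$. Let

$$f=\frac{\varepsilon R}{c_0}\,F(\cdot/R),\qquad R=\frac{C(J+1)\varepsilon}{c_0L},$$

and scale the stochastic gradients accordingly. For good $v$, Assumptions 1 and 2 hold, and $\varepsilon$-stationarity of $f$ means $\|\nabla F\|\le c_0$. For fixed $\eta$, the dimension is $O(K(J+1)m^3)=O((ND)^{12})$. Any further coordinates are ignored. We work in the coordinates of $F$.

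### D. The Lineage of a Model

Draw $k^*$ uniformly from $\{\lceil K/2\rceil,\dots,K\}$, independently of everything else. The *nodes* are the keys received in the first run, together with its output.

- A key of level $k\ge1$ has the vector $z=\bar x^k$. A run *forms* it when it first dispatches a job with that key.
- The output has level $k^*$ and vector $z=\pi_{k^*}$, provided that this vector is defined and $y_{k^*}(z)\ge0.1$. A run forms it when it stops.

A key $s$ is a *parent* of a node with level $k\ge1$ and vector $z$ if three conditions hold: $\operatorname{lev}(s)\ge k-1$, the first run received $s$ before forming the node, and $|\langle w_{s,k},z\rangle|>\gamma$. The *lineage* consists of the output and all its ancestors. It is independent of $\tau'$.

**Lemma 3** (Progress leaves fingerprints)**.** *Put $B_1=\lceil\beta^2/1000\rceil\ge cB$. With probability at least $1-\eta_0$, the vector $v$ is good, all noise vectors received in the first run have norm at most $1.05$, and the following holds. Every node of level $k\ge1$ has either a parent of level at least $k$, or at least $B_1$ parents of level $k-1$.*

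*Proof.* Fix $k$. Let $G$ be the $m\times(N+1)$ matrix whose columns are $v_k$ and then the vectors $w_{s,k}$ in order of first receipt, padded with independent Gaussian vectors. Each new key is chosen without seeing its noise. So these matrices have i.i.d. $\mathcal N(0,1/m)$ entries and are independent across blocks.

Condition on the seed, on $\tau$ and on the other matrices. Let $\mathbf e_0$ and $\mathbf e_s$ be the basis vectors that index the columns $v_k$ and $w_{s,k}$. By (6), the first run can be simulated with two kinds of measurement:

- $G^\top z$ for $z=x^k,\bar x^k,\pi_k$, at each dispatch and at the output;
- $G(\mathbf e_0+\beta_{s,k}\mathbf e_s)$, when a key $s$ with $\operatorname{lev}(s)\ge k-1$ is first received.

Let $\mathcal A$ be the span of the vectors $\mathbf e_0+\beta_{s,k}\mathbf e_s$ used so far. Apply Gram–Schmidt to the successive vectors $z$, obtaining $u_1,u_2,\dots$, at most $3(N+1)$ in all. Let $\mathcal A_i$ be the value of $\mathcal A$ when $u_i$ appears.

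Given adaptively chosen linear measurements of an isotropic Gaussian, its component orthogonal to them keeps its distribution. The projection of $G^\top u_i$ onto $\mathcal A_i^\perp$ is part of that component, so its mean square is at most $(N+1)/m$. Define $\kappa^2=\sum_i\operatorname{dist}(G^\top u_i,\mathcal A_i)^2$. Since $\mathcal A$ only grows, Cauchy–Schwarz gives, whenever $z$ is measured,

$$\operatorname{dist}(G^\top z,\mathcal A)\le\kappa\|z\|,\qquad \mathbb E\kappa^2\le3(N+1)^2/m .$$

Also $\mathbb E\|G^\top G-I\|_F^2=(N+1)(N+2)/m$. By Markov's inequality, with probability at least $1-\eta_0$, every block has $\kappa\le\gamma$ and $\|G^\top G-I\|_F\le0.1$. The latter makes $v$ good and gives $\|G\|_{\rm op}\le1.05$.

Now take a node of level $k$ with vector $z$. Let $\mathcal R$ be the set of keys of level at least $k-1$ received before it was formed. The vector $\mathbf e_0-\sum_{\mathcal R}\mathbf e_s/\beta_{s,k}$ is orthogonal to $\mathcal A$ and has norm at most $2N/\beta_0$. By (2),

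$$\sum_{s\in\mathcal R}\frac{\langle w_{s,k},z\rangle}{\beta_{s,k}}\ \ge\ 0.1-\frac{4.2N\gamma}{\beta_0}.$$

Keys that are not parents contribute at most $N\gamma/\beta_0$, so the parents contribute more than $0.07$. If no parent has level at least $k$, they all have $\beta_{s,k}=\beta$. Since $\|G^\top z\|\le2.21$, Cauchy–Schwarz shows that their number is at least $(0.07\beta/2.21)^2\ge\beta^2/1000$. □

**Lemma 4** (Unseen data leave none)**.** *With probability at least $1-\eta_0$, the following holds for every block $k$ and every key $s$ received in the first run. Let $z$ be the vector $\bar x^k$ of a job dispatched in the second run, or the vector $\pi_k$ of its output. If $\|z\|\le3$ and the second run produces $z$ before receiving $s$, then $|\langle w_{s,k},z\rangle|\le\gamma/2$.*

*Proof.* Fix $k$ and two indices $a\le N$ and $a'\le N+1$. For a fixed key $s$, let $\mathcal B_s$ be the event that $s$ is the $a$-th distinct key received in the first run, and that the second run produces its $a'$-th vector $z$, with $\|z\|\le3$, before receiving $s$.

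Neither $\mathcal B_s$ nor the value of $z$ on it depends on $w_{s,k}$. By Chebyshev's inequality, the bound fails on $\mathcal B_s$ with probability at most $36\Pr[\mathcal B_s]/(m\gamma^2)$. The events $\mathcal B_s$ are disjoint. Sum over $s$, and then over $k,a,a'$. □

**Lemma 5** (Agreement forces a replay)**.** *Let an algorithm be $(T,\delta,p)$-reproducible, where $\delta=0$ if $J=0$, and $\delta\le c\sqrt{\eta\Delta/L}$ if $J\ge1$. There is an event $\mathcal E$ of probability at least $p-3\eta_0$ on which:*

*(a) The conclusion of Lemma 3 holds, and the output has level $k^*$.*

*(b) The second run stops by time $T$, and it receives all parents of each lineage node before forming that node.*

*Proof.* Intersect the success event of Definition 1 with the events of Lemmas 3 and 4. This has probability at least $p-2\eta_0$, and Lemma 2 applies to both outputs.

If $J=0$, the two output vectors $\pi_{k^*}$ and $\pi'_{k^*}$ coincide. If $J\ge1$, our parameters give $\delta/R\le r\sqrt{\eta_0K/2}$. At most $\eta_0K/2$ blocks then differ by more than $r$, and $k^*$ avoids them except with probability $\eta_0$. Lemma 1(c) gives $\|\pi_{k^*}-\pi'_{k^*}\|\le2^{-J}\le\gamma/4$.

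In both cases, every parent $s$ of the output has $|\langle w_{s,k^*},\pi'_{k^*}\rangle|>\gamma/2$. By Lemma 4, the second run received $s$ before stopping.

Next, suppose that the second run receives a lineage key of positive level. Then it dispatched that key, whose vector is the same in both runs. By Lemma 4, it received all parents of the key before the first such dispatch. Induction over the lineage completes the proof. □

## V. WALL-CLOCK TIME: BOUNDS AND CONSEQUENCES

### A. The Minimax Time

**Theorem 1** (Synchronous training is optimal)**.** *Fix $0<\eta<p<1-\eta$, and let Assumptions 1 to 3 hold with $\sigma\ge\varepsilon$ and $D\ge1$. There are constants $c,C>0$, depending only on $\eta$, with the following properties.*

*(a) In every dimension, synchronous minibatch SGD with a fixed allocation and budget $CDB$ is $(CD\,H(p+\eta),\,0,\,p)$-reproducible.*

*(b) Put $\Lambda=\log(2ND)$, and suppose that $D\ge C\Lambda^2$ and $d\ge C(ND)^{12}$. Suppose also that $n\le B$, or that $\tau_1,\dots,\tau_n$ are independent. Then every $(T,\delta,p)$-reproducible algorithm with budget $N$ and $\delta\le c\sqrt{\Delta/L}$ satisfies*

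$$T\ \ge\ \frac{c\,D\,H(p-\eta)}{\Lambda^3}. \tag{7}$$

*The denominator improves to $\Lambda^2$ if $n\le B$, to $\Lambda$ if $\delta=0$, and to $1$ if both hold.*

*Proof.* (a) Choose $b$ with $\sum_ib_i=B$ that attains $H(p+\eta)$. In each of $\lceil4D/\eta\rceil$ rounds, client $i$ evaluates its next $\lceil2/\eta\rceil b_i$ minibatches. The server averages them into $\bar g$ and sets $x^+=x-\bar g/L$. Smoothness gives

$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|\bar g-\nabla f(x)\|^2}{2L}. \tag{8}$$

An iterate chosen uniformly by the seed therefore has $\mathbb E\|\nabla f\|^2\le\eta\varepsilon^2$. It is $\varepsilon$-stationary with probability at least $1-\eta$, and it does not depend on the speeds. The run takes at most $CD\operatorname{cost}(b,\tau')$ seconds.

(b) Use the instance of Section IV, with $J=0$ if $\delta=0$. Then $K\ge cD$ if $\delta=0$, and $K\ge cD/\Lambda^2$ otherwise. Write $H=H(p-\eta)$. It suffices to prove that $T\ge cKH$ when $n\le B$, and that $T\ge cKH/\Lambda$ for independent speeds.

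*Junctions.* Suppose that Lemma 5(a) holds. Call a lineage node of level $k$ a *junction* if it has at least $B_1$ parents of level $k-1$.

Every lineage node $s$ of level $k\ge1$ has a junction of level exactly $k$ among itself and its ancestors. To see this, take the one of level at least $k$ that was formed earliest in the first run, and let $k'$ be its level. It has no parent of level at least $k$. By Lemma 3, it has at least $B_1$ parents of level $k'-1$, so $k'=k$. Denote this junction by $\operatorname{jn}(s)$.

Descending from the output, we find at least $B_1$ lineage keys at each of the levels $0,\dots,k^*-1$.

*The case $n\le B$.* Let $\ell_i$ count the lineage keys of client $i$, and let $\ell=\sum_i\ell_i\ge KB_1/2$. Put $b_i=\lfloor2B\ell_i/\ell\rfloor$. Then $\sum_ib_i>2B-n\ge B$, so $b$ is an allocation, and it is independent of $\tau'$. On $\mathcal E$,

$$T\ge\max_i\ell_i\tau_i'\ge cK\operatorname{cost}(b,\tau').$$

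By (1), the cost is below $H$ with probability at most $p-\eta<\Pr[\mathcal E]$. Hence $T\ge cKH$.

*The case of independent speeds.* For a junction $x$, let $b_i(x)$ count its parents that belong to client $i$ and lie one level below it. Let $\operatorname{time}(\cdot)$ denote the time of formation in the second run, with $\operatorname{time}(\operatorname{jn}(s))=0$ for keys of level $0$.

On $\mathcal E$, client $i$ completes these $b_i(x)$ jobs one after another by $\operatorname{time}(x)$. The $a$-th last of them starts by $\operatorname{time}(x)-a\tau_i'$. The job with key $s$ starts no earlier than $\operatorname{time}(\operatorname{jn}(s))$. If $b_i(x)\ge1$, averaging over these keys gives

$$\operatorname{time}(x)\ge\operatorname{avg}_s\operatorname{time}(\operatorname{jn}(s))+\tfrac12b_i(x)\tau_i'.$$

A *policy* assigns to each junction a client $i(x)$ with $b_{i(x)}(x)\ge1$. It defines a random descent that starts at the junction of the output. From $x$, the descent picks one of these $b_{i(x)}(x)$ parents $s$ uniformly and moves to $\operatorname{jn}(s)$. It visits exactly $k^*$ junctions. For every policy, including one that depends on $\tau'$, iterating the last inequality gives

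$$T\ge\tfrac12\,\mathbb E_{\rm descent}\sum_{x\text{ visited}}b_{i(x)}(x)\,\tau'_{i(x)}. \tag{9}$$

Put $n_0=\lceil\eta_0^{-1}\log((N+1)/\eta_0)\rceil$ and $\mu=\lceil2n_0B/B_1\rceil\le C\Lambda$. Call $x$ *heavy* if some client has $b_i(x)\ge B_1/(2n_0)$, and designate one such client. For this client $\mu b_i(x)\ge B$, so (1) gives

$$\Pr[b_i(x)\tau'_i<H/\mu]\le p-\eta. \tag{10}$$

Call the other junctions *light*. At a light junction, greedy grouping yields $n_0$ disjoint sets of clients, each with total count at least $B_1/(2n_0)$. Multiplying the counts of one set by $\mu$ gives an allocation. By (1) and independence,

$$\Pr\big[\max_ib_i(x)\tau_i'<H/\mu\big]\le(1-\eta_0)^{n_0}\le\eta_0/(N+1).$$

With probability at least $1-\eta_0$, every light junction therefore has a client with $b_i(x)\tau_i'\ge H/\mu$.

Consider the policies that use the designated client at every heavy junction. The lineage alone decides which of the following two cases holds.

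1. *Every such policy visits at least $k^*/2$ light junctions in expectation.* At each light junction, choose a client with $b_i(x)\tau_i'\ge H/\mu$. Outside an event of probability $\eta_0$, (9) gives $T\ge k^*H/(4\mu)$.

2. *Some such policy visits more than $k^*/2$ heavy junctions in expectation.* Fix one, independently of $\tau'$, and weight each heavy junction by its probability of being visited. By (10), the weighted fraction with $b_i(x)\tau_i'<H/\mu$ has mean at most $p-\eta$. By Markov's inequality, it exceeds $1-\eta_0$ with probability at most $p-\eta+2\eta_0$. Otherwise, (9) gives $T\ge\eta_0k^*H/(4\mu)$.

The exceptional probability is at most $p-\eta+2\eta_0<\Pr[\mathcal E]$. Hence $T\ge cKH/\Lambda$. □

### B. The Price of Reproducibility

**Corollary 1** (Heavy-tailed speeds)**.** *Let the $\tau_i$ be i.i.d. with $\Pr[\tau_i>t]=t^{-\alpha}$ for $t\ge1$, and put $\bar n=\min(n,B)$. Under the conditions of Theorem 1(b), and with $N\ge CDB$, the optimal reproducible time is*

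$$DB\,\bar n^{-(1-1/\alpha)_+},$$

*up to the logarithms in (7) and constants depending on $\alpha,p,\eta$. The optimal time without reproducibility is of order $DB/\bar n$. The ratio is $\bar n^{\min(1,1/\alpha)}$.*

*Proof.* We may take $\sum_ib_i=B$. Then $\Pr[\operatorname{cost}(b,\tau)\le h]\le\exp(-\sum_i(b_i/h)^\alpha)$. We have $\sum_ib_i^\alpha\ge B^\alpha$ for $\alpha\le1$, and $\sum_ib_i^\alpha\ge\bar n(B/\bar n)^\alpha$ for $\alpha\ge1$. This bounds $H$ from below. A single client in the first case, and an even split over $\bar n$ clients in the second, match the bound.

Finally, half of the clients have $\tau_i=O(1)$ with probability as close to one as desired, and all have $\tau_i\ge1$. So $\min_b\operatorname{cost}(b,\tau)$ is of order $B/\bar n$, and [5] applies. □

We close the analysis with some observations on what drives the bound.

**The tail index.** For $\alpha\le1$, reproducible training on $n$ clients is no faster than training on one, up to logarithms. For comparison, the Zipf distribution in the motivating experiments of [4] has tail index $0.7$ before it is capped.

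**Recording and replaying.** The proof allows the second run to know the speeds of the first. Recording the timing of a fast asynchronous run and replaying it under new speeds therefore does not escape (7).

**The locality of data.** If every client could evaluate every minibatch, the server could fix each batch in advance and divide it according to $\tau$. Reproducibility would then be free in our model. The obstruction comes from keeping data on their clients.

**The dimension.** Some condition on $d$ is needed. The following uses randomized rounding, as in [9].

**Proposition 2.** *For every $d$ and $D\ge1$, there is an algorithm whose two outputs are equal and $\varepsilon$-stationary with probability at least $1-\eta$. Its running time is at most $CD\min\{\operatorname{cost}(b,\tau):\sum_ib_i\ge B'\}$, where $B'=\lceil Cd^2D^2B\rceil$ and $C$ depends only on $\eta$.*

*Proof.* Run $CD$ rounds with batch size $B'$, choosing $b$ from $\tau$ and reserving fresh minibatch indices for each round. Round every coordinate of $\bar g$ to a grid of spacing $c\varepsilon/\sqrt d$, shifted by a fresh uniform offset from the seed. The rounding error is at most $c\varepsilon$, so (8) gives stationarity as before.

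While the two runs agree, $\mathbb E\|\bar g-\bar g'\|_1\le2\sigma\sqrt{d/B'}$. They therefore separate in a given round with probability at most $2d\sigma/(c\varepsilon\sqrt{B'})$. A union bound over the rounds completes the proof. □

With $n\ge2B'$ Pareto clients, this algorithm takes time $O(D)$ with high constant probability, matching the optimum without reproducibility.

## VI. CONCLUDING REMARKS

Can asynchronous federated learning be reproducible? Under the conditions of Theorem 1, it can be so only by giving up its advantage, up to logarithms, over the best fixed synchronous workload. On our instance, two runs that end near each other must have performed a common set of gradient computations, on the same clients and with the same dependencies. The second run must wait for those clients, however slow they have become.

The theorem is a worst-case statement about distance in parameter space. Its stochastic gradients have bounded variance, as in [5], [13], but are not Lipschitz in the model. For smooth minibatch losses we have proved only the single-round result. Nonconvex training with such losses, the exact dependence on the dimension, and correlated speeds with $n>B$ remain open.
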